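\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\def\w{\mathbf{w}}
\def\y{\mathbf{y}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\bd{\mathbf{d}}
\def\lh{\bm{\ell}}
\def\EP{\mathcal{E}}
\def\D{\mathcal{D}}
\def\EndProof{\hfill$\square$\par}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\title{A Short Proof of the Second-Order Bound for\\ Tracking the Best Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the second-order \emph{tracking} regret bound that Lu and Zhang established for Prod on a clipped simplex. We give a short proof for the same algorithm and the same range of learning rates, and reduce the additive term from $3S/2$ to $S$, where $S-1$ is the number of switches. The key observation is that every weight starts a round at or above the floor of the clipped simplex. With learning rate $\eta$, it can therefore fall short of the floor by only an $\eta$ fraction. This bounds the normalizing constant of the update in one line, after which the static analysis of Prod applies. No smoothed comparator, regret decomposition or inequality for Bregman divergences is needed. Finally, we recover the path-length and matrix bounds of Lu and Zhang, also with smaller constants.
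\end{abstract}

\section{Introduction}
Our setting is prediction with expert advice over $T$ rounds with $K\ge 2$ experts \citep{FS97}. In round $t$, a learner selects a distribution $\w_t$ on $[K]=\{1,\ldots,K\}$, is shown a loss vector $\lh_t\in[0,1]^K$, and pays $\hat\ell_t=\langle\w_t,\lh_t\rangle$. Given $S\in[T]$, let $\EP_1^*,\ldots,\EP_T^*$ have the least total loss among the sequences of experts with at most $S-1$ switches. The \emph{tracking} regret \citep{HW98} is
\begin{equation*}
   \TR(T,S)=\sum_{t=1}^T\hat\ell_t-\sum_{t=1}^T\lh_t[\EP_t^*].
\end{equation*}

\citet{LZ19} bounded this regret in terms of the data-dependent quantities
\begin{equation*}
   L_2=\sum_{t=1}^T(\lh_t[\EP_t^*])^2,\qquad
   P_\infty=\sum_{t=1}^T\Vert\lh_t-\lh_{t-1}\Vert_\infty^2,
\end{equation*}
where $\lh_0=\mathbf{0}$. Their main new result, Theorem~2 of their paper, concerns an algorithm called Prod on Clipped Simplex (PCS), which keeps all weights at or above the floor
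\begin{equation*}
   \alpha=\frac{S}{KT}.
\end{equation*}
It states that for every learning rate $\eta\in(0,1/2]$,
\begin{equation}
   \label{eq:LZ}
   \TR(T,S)\le\eta L_2+\frac{S\log(KT/S)}{\eta}+\frac{3S}{2}.
\end{equation}

Their proof uses online mirror descent (OMD), whose analysis compares the learner with feasible points. A single expert is not feasible, so it is first mixed with the uniform distribution. The regret against the mixture is split into three terms and, after a variational inequality is applied, regrouped into three others. One of these is bounded through an auxiliary distribution and its Bregman divergence. The cost of mixing is estimated twice, once in the linear term and once in the quadratic term.

In this paper, we replace these steps with one estimate. PCS multiplies the weights as Prod does, divides by a constant $z\le1$, and lifts to $\alpha$ any weight that is below $\alpha$. The multiplication leaves each weight at least $(1-\eta)\alpha$, and this gives
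\begin{equation*}
   z\le1-\eta\hat\ell_t+\eta K\alpha.
\end{equation*}
For ordinary Prod the constant is $1-\eta\hat\ell_t$. Its analysis thus carries over at an extra cost of $K\alpha=S/T$ per round, which proves (\ref{eq:LZ}) with $S$ in place of $3S/2$. The whole argument, including the derivation of the update from its definition, is in Appendices~\ref{app:prop} and~\ref{app:pcs}. The other appendices, which are not needed for (\ref{eq:LZ}), recover the remaining regret bounds of \citet{LZ19}.

\section{Related Work}
In this section, we describe the earlier arguments on which ours is built.

\subsection{Static Regret}
Comparing the weight of one expert with the total weight is the classical way to analyze multiplicative updates \citep{LW94,FS97}. \citet{CMS07} introduced Prod and obtained its second-order bound in this way, from the inequalities
\begin{equation}
   \label{eq:logs}
   \log z\le z-1\quad(z>0),\qquad \log(1-x)\ge-x-x^2\quad(x\le1/2).
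\end{equation}
The latter holds because $\log(1-x)+x+x^2$ vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. Once the normalizing constant is bounded, our proof follows theirs. Path-length bounds come from optimistic mirror descent \citep{Chiang12,RS13}. For matrix updates, the use of the Golden--Thompson inequality to bound the total weight goes back to \citet{TRW05}.

\subsection{Tracking Regret}
Floors on the weights already appear in the shifting variant of weighted majority \citep{LW94} and in the shifting variant of Winnow \citep{AW98}. The idea that weights near the floor matter little, because their total mass is small, comes from that line of work. \citet{HW01} enforced the floor by relative entropy projection and showed how to compute it. \citet{CGLS12} proved a data-independent bound for the projected exponential update in which the floor costs $K\alpha$ per round. Later analyses on clipped simplices include those of \citet{CLW21} and \citet{GK22}, both of which move the comparator into the feasible set. The former obtain second-order bounds without oracle tuning, for a different algorithm.

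The work closest to ours is that of \citet{RH21}. They use the explicit form of the projection to compare directly with single experts, showing that projection multiplies each weight by at least $1-K\alpha$. Fixed share \citep{HW98} has the same property. Combining it with the analysis of Prod gives a short proof of a weaker form of (\ref{eq:LZ}), whose additive term is
\begin{equation*}
   \frac{T}{\eta}\log\frac{1}{1-S/T}\ \ge\ \frac{S}{\eta}\ \ge\ 2S.
\end{equation*}
This yields the right order of regret when $S\le T/2$, but it does not give (\ref{eq:LZ}) for any admissible $\eta$. Their estimate holds for the projection of an arbitrary distribution. We gain the missing factor $\eta$ by using that the previous iterate was feasible.

\section{Algorithms}
In this section, we write the OMD step explicitly, state our bounds for the algorithms of \citet{LZ19}, and then turn to the choice of learning rate.

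\subsection{Online Mirror Descent}
The clipped simplex and the relative entropy are
\begin{equation*}
   \widetilde\Delta_K=\Big\{\bu\in[\alpha,1]^K~\Big\vert~\sum_{i=1}^K\bu[i]=1\Big\},\qquad
   \D(\bu\Vert\w)=\sum_{i=1}^K\bu[i]\log\frac{\bu[i]}{\w[i]}.
\end{equation*}
An OMD step from $\w\in\widetilde\Delta_K$ with a non-negative loss vector $\mathbf{x}$ minimizes $\langle\bu,\mathbf{x}\rangle+\D(\bu\Vert\w)$ over $\bu\in\widetilde\Delta_K$. With $\y[i]=\w[i]e^{-\mathbf{x}[i]}$, this objective equals
\begin{equation}
   \label{eq:obj}
   \sum_{i=1}^K\bu[i]\log\frac{\bu[i]}{\y[i]}.
\end{equation}
The form of the minimizer is known \citep{HW01,RH21}. We include a proof for completeness.

\begin{prop}
   \label{prop:form}
   Let $\w\in\widetilde\Delta_K$ and $0<\y[i]\le\w[i]$ for all $i$. There is $z\in(0,1]$ such that the unique minimizer $\bv$ of (\ref{eq:obj}) over $\widetilde\Delta_K$ is given by $\bv[i]=\max\{\alpha,\y[i]/z\}$.
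\end{prop}

\subsection{Regret Bounds}
PCS starts from any $\w_1\in\widetilde\Delta_K$ and sets
\begin{equation*}
   \w_{t+1}=\argmin_{\bu\in\widetilde\Delta_K}\ \langle\bu,-\log(1-\eta\lh_t)\rangle+\D(\bu\Vert\w_t).
\end{equation*}
Here and below, logarithms and ratios of vectors are taken coordinate-wise. The following is our main result.

\begin{thm}
   \label{thm:pcs}
   Run with any $\eta\in(0,1/2]$, PCS guarantees
   \begin{equation*}
      \TR(T,S)\le\eta L_2+\frac{S\log(KT/S)}{\eta}+S.
   \end{equation*}
\end{thm}

\begin{rmk}
   \normalfont
   The proof charges $S/T$ per round for the floor, and this charge is nearly exact. If $\w_t=(1-(K-1)\alpha,\alpha,\ldots,\alpha)$ and $\lh_t=(0,1,\ldots,1)$, then the weights do not move, the first expert pays nothing, and the learner pays $(1-1/K)S/T$.
\end{rmk}

The second algorithm, Optimistic descent on Clipped Simplex (OCS), starts from any $\widetilde\w_1\in\widetilde\Delta_K$ and sets
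\begin{align}
   \w_t&=\argmin_{\bu\in\widetilde\Delta_K}\ \langle\bu,\eta\lh_{t-1}\rangle+\D(\bu\Vert\widetilde\w_t),\label{eq:ocs1}\\
   \widetilde\w_{t+1}&=\argmin_{\bu\in\widetilde\Delta_K}\ \langle\bu,\eta\lh_t\rangle+\D(\bu\Vert\widetilde\w_t).\label{eq:ocs2}
\end{align}

\begin{thm}
   \label{thm:ocs}
   Run with any $\eta>0$, OCS guarantees
   \begin{equation*}
      \TR(T,S)\le\frac{\eta P_\infty}{2}+\frac{S\log(KT/S)}{\eta}+S.
   \end{equation*}
\end{thm}

\begin{rmk}
   \normalfont
   Theorem~3 of \citet{LZ19} has $\eta P_\infty$ as its first term. The simplification is more modest here. Proposition~\ref{prop:form} removes the smoothed comparator, while the rest of the proof, including the factor $1/2$, is the usual argument for optimistic mirror descent. The proof remains valid when $\lh_{t-1}$ is replaced by $\mathbf{0}$ throughout. Then $\w_t=\widetilde\w_t$, and we obtain their Theorem~1 on plain OMD with $\eta T/2$ in place of $\eta T$.
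\end{rmk}

\subsection{Parameter Tuning}
Write $A=S\log(KT/S)$, so that $S\le A/\log2$. The choice $\eta=\min\{\sqrt{A/L_2},1/2\}$ satisfies $\eta L_2\le\sqrt{AL_2}$ and $A/\eta\le\sqrt{AL_2}+2A$. Theorem~\ref{thm:pcs} then gives the second-order bound
\begin{equation*}
   \TR(T,S)\le2\sqrt{AL_2}+2A+S=\mathcal{O}\big(\sqrt{SL_2\log(KT/S)}+S\log(KT/S)\big).
\end{equation*}
Likewise, if $P_\infty>0$, Theorem~\ref{thm:ocs} with $\eta=\sqrt{A/P_\infty}$ gives $\TR(T,S)\le\frac32\sqrt{AP_\infty}+S$.

For unknown $P_\infty$, \citet{LZ19} use a doubling scheme called OCS+. Its epoch $m=1,2,\ldots$ runs OCS with $\eta_m=2^{1-m}\sqrt A$. The epoch ends as soon as the sum of $\Vert\lh_t-\lh_{t-1}\Vert_\infty^2$ over its rounds exceeds $4^{m-1}$. Their doubling argument applies without change and recovers their Theorem~4.

\begin{thm}
   \label{thm:plus}
   OCS+ guarantees $\TR(T,S)\le8\sqrt{S(P_\infty+1)\log(KT/S)}+S$.
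\end{thm}

\section{Extension to Online Matrix Prediction}
We now apply the proof of Theorem~\ref{thm:pcs} to eigenvalues. All matrices below are real, symmetric and $K\times K$, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. Let
\begin{equation*}
   \Omega_K=\{W\succeq0\mid\tr W=1\},\qquad\widetilde\Omega_K=\{W\succeq\alpha I\mid\tr W=1\}.
\end{equation*}
In round $t$, the learner selects $W_t\in\Omega_K$, is shown a matrix $Z_t$ with eigenvalues in $[-1,1]$, and pays $\tr(W_tZ_t)$. Let $U_1^*,\ldots,U_T^*\in\Omega_K$ be a best sequence with at most $S-1$ switches, and define
\begin{equation*}
   \TR(T,S)=\sum_{t=1}^T\tr\big((W_t-U_t^*)Z_t\big),\qquad M_2=\sum_{t=1}^T\tr(U_t^*Z_t^2).
\end{equation*}
The algorithm Prod on Clipped SPectraplex (PCSP) starts from any $W_1\in\widetilde\Omega_K$ and sets
\begin{equation}
   \label{eq:pcsp}
   W_{t+1}=\argmin_{W\in\widetilde\Omega_K}\ -\tr\big(W\log(I-\eta Z_t)\big)+\tr\big(W(\log W-\log W_t)\big).
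\end{equation}

\begin{thm}
   \label{thm:pcsp}
   Run with any $\eta\in(0,1/2]$, PCSP guarantees
   \begin{equation*}
      \TR(T,S)\le\eta M_2+\frac{S\log(KT/S)}{\eta}+2S.
   \end{equation*}
\end{thm}

\begin{rmk}
   \normalfont
   The additive term in Theorem~5 of \citet{LZ19} is $5S/2$. The learning rate is tuned as for PCS, with $M_2$ in place of $L_2$.
\end{rmk}

\section{Conclusion and Future Work}
We have shown that the second-order tracking bound of PCS follows from the static analysis of Prod and a one-line bound on the normalizing constant. The same bound handles matrices. Our proof for OCS still relies on an optimality condition and Pinsker's inequality. It would be interesting to find one that uses only the normalizing constants, and to treat the expert-dependent learning rates of \citet{CLW21} in the same way.

\newpage
\appendix

\section{Proof of Proposition \ref{prop:form}}
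\label{app:prop}
The sum $\sum_i\max\{\alpha,\y[i]/z\}$ is continuous in $z$, tends to infinity as $z\downarrow0$, and is at most $\sum_i\w[i]=1$ at $z=1$. Hence it equals $1$ for some $z\in(0,1]$, and the corresponding $\bv$ is feasible. At $\bv$, the $i$-th partial derivative of (\ref{eq:obj}) is $1+\log(\bv[i]/\y[i])$. This is at least $1-\log z$, with equality whenever $\bv[i]>\alpha$. These are the Karush--Kuhn--Tucker conditions for $\widetilde\Delta_K$, and (\ref{eq:obj}) is strictly convex, so $\bv$ is the unique minimizer.
\EndProof

\section{Proof of Theorem \ref{thm:pcs}}
\label{app:pcs}
Fix $t$ and let $\y[j]=\w_t[j](1-\eta\lh_t[j])$. By Proposition~\ref{prop:form}, $\w_{t+1}[j]=\max\{\alpha,\y[j]/z\}$ for some $z\in(0,1]$. Since $\y[j]\ge(1-\eta)\alpha$, we have $\alpha z\le\alpha\le\y[j]+\eta\alpha$. As the new weights sum to one,
\begin{equation}
   \label{eq:key}
   z=\sum_{j=1}^K\max\{\alpha z,\y[j]\}\le\sum_{j=1}^K(\y[j]+\eta\alpha)=1-\eta\hat\ell_t+\frac{\eta S}{T}.
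\end{equation}
Every expert $i$ has $\w_{t+1}[i]\ge\y[i]/z$, so (\ref{eq:logs}) and (\ref{eq:key}) give
\begin{equation*}
   \log\frac{\w_{t+1}[i]}{\w_t[i]}\ge\log(1-\eta\lh_t[i])-\log z
   \ge\eta\big(\hat\ell_t-\lh_t[i]\big)-\eta^2(\lh_t[i])^2-\frac{\eta S}{T}.
\end{equation*}
Take $i=\EP_t^*$ and sum over $t$. The rounds split into at most $S$ intervals on which $\EP_t^*$ is constant. On each of them the left-hand side telescopes to at most $\log(1/\alpha)$, because all weights lie in $[\alpha,1]$. Therefore
\begin{equation*}
   S\log(KT/S)\ge\eta\TR(T,S)-\eta^2L_2-\eta S,
\end{equation*}
and dividing by $\eta$ proves the theorem.
\EndProof

\section{Proof of Theorem \ref{thm:ocs}}
Fix $t$. Write $\p=\w_t$, $\q=\widetilde\w_{t+1}$, $\bd=\lh_t-\lh_{t-1}$, and
\begin{equation*}
   \g=\eta\lh_t+\log(\q/\widetilde\w_t),\qquad\h=\eta\lh_{t-1}+\log(\p/\widetilde\w_t).
\end{equation*}
We bound $\langle\q,\g\rangle$ from both sides.

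(i) Proposition~\ref{prop:form}, applied to (\ref{eq:ocs2}), gives $z\in(0,1]$ such that $\g[j]\ge-\log z$ for all $j$, with equality when $\q[j]>\alpha$. When $\q[j]=\alpha$, we have $\q[j]\le\widetilde\w_t[j]$ and so $\g[j]\le\eta\le\eta-\log z$. Such coordinates carry mass at most $K\alpha=S/T$ under $\q$. Hence, for every expert $i$,
\begin{equation*}
   \langle\q,\g\rangle\le-\log z+\frac{\eta S}{T}\le\g[i]+\frac{\eta S}{T}.
\end{equation*}

(ii) The objective in (\ref{eq:ocs1}) has gradient $\h+\mathbf{1}$ at its minimizer $\p$, and $\q$ is feasible. Thus
\begin{equation*}
   \langle\q,\h\rangle\ge\langle\p,\h\rangle=\eta\langle\p,\lh_{t-1}\rangle+\D(\p\Vert\widetilde\w_t)\ge\eta\langle\p,\lh_{t-1}\rangle.
\end{equation*}
Since $\g=\h+\eta\bd+\log(\q/\p)$, H\"older's inequality and Pinsker's inequality $\D(\q\Vert\p)\ge\frac12\Vert\q-\p\Vert_1^2$ give
\begin{equation*}
   \langle\q,\g\rangle\ge\eta\hat\ell_t+\eta\langle\q-\p,\bd\rangle+\D(\q\Vert\p)\ge\eta\hat\ell_t-\frac{\eta^2}{2}\Vert\bd\Vert_\infty^2.
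\end{equation*}

Together, (i) and (ii) yield
\begin{equation}
   \label{eq:ocsstep}
   \log\frac{\widetilde\w_{t+1}[i]}{\widetilde\w_t[i]}\ge\eta\big(\hat\ell_t-\lh_t[i]\big)-\frac{\eta^2}{2}\Vert\lh_t-\lh_{t-1}\Vert_\infty^2-\frac{\eta S}{T}.
\end{equation}
Take $i=\EP_t^*$ and sum as in Appendix~\ref{app:pcs}.
\EndProof

\section{Proof of Theorem \ref{thm:plus}}
Let epoch $m$ have $T_m$ rounds. Its path-length is at most $4^{m-1}+1\le2\cdot4^{m-1}$. Summing (\ref{eq:ocsstep}) over the epoch with $i=\EP_t^*$ bounds its regret by
\begin{equation*}
   4^{m-1}\eta_m+\frac{A}{\eta_m}+\frac{ST_m}{T}=2^m\sqrt A+\frac{ST_m}{T}.
\end{equation*}
With $M$ epochs, the total is at most $2^{M+1}\sqrt A+S$. Either $M=1$, or epoch $M-1$ was completed and $4^{M-2}<P_\infty$. In both cases $2^{M+1}\le8\sqrt{P_\infty+1}$.
\EndProof

\section{Proof of Theorem \ref{thm:pcsp}}
Let $\lambda_j(\cdot)$ denote the $j$-th largest eigenvalue. We use three standard facts \citep{Bhatia97,TRW05}:
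\begin{itemize}
   \item Weyl's monotonicity theorem: $X\succeq X'$ implies $\lambda_j(X)\ge\lambda_j(X')$ for all $j$.
   \item The Golden--Thompson inequality: $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ for symmetric $X$ and $X'$.
   \item On positive definite matrices, $\tr(W\log W)$ is strictly convex with gradient $I+\log W$.
\end{itemize}

Fix $t$, and let $Y=\exp\big(\log W_t+\log(I-\eta Z_t)\big)$ and $y_j=\lambda_j(Y)$. The eigenvalues of $\log(I-\eta Z_t)$ lie between $\log(1-\eta)$ and $\log(1+\eta)$, so Weyl's theorem gives
\begin{equation*}
   (1-\eta)\alpha\le y_j\le(1+\eta)\lambda_j(W_t).
\end{equation*}
Apply Proposition~\ref{prop:form} with $\y[j]=y_j/(1+\eta)$ and $\w[j]=\lambda_j(W_t)$. After rescaling, we get $z\in(0,1+\eta]$ such that $\sum_j\max\{\alpha,y_j/z\}=1$.

We first check that the projection acts only on eigenvalues, as it does for the upper caps of \citet{WK08}. Let $V\in\widetilde\Omega_K$ be obtained from $Y$ by replacing each eigenvalue $y_j$ with $\max\{\alpha,y_j/z\}$. The matrix $N=\log V-\log Y+(\log z)I$ satisfies $N\succeq0$ and $VN=\alpha N$. The objective in (\ref{eq:pcsp}) has gradient $N+(1-\log z)I$ at $V$, so its derivative towards any $W\in\widetilde\Omega_K$ is
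\begin{equation*}
   \tr\big((W-V)N\big)=\tr\big((W-\alpha I)N\big)\ge0.
\end{equation*}
Hence $W_{t+1}=V$.

Now we repeat Appendix~\ref{app:pcs}. Since $\alpha z\le(1+\eta)\alpha\le y_j+2\eta\alpha$, the Golden--Thompson inequality gives
\begin{equation*}
   z=\sum_{j=1}^K\max\{\alpha z,y_j\}\le\tr Y+\frac{2\eta S}{T}\le1-\eta\tr(W_tZ_t)+\frac{2\eta S}{T}.
\end{equation*}
Using $N\succeq0$, and then (\ref{eq:logs}) for $z$ and for the eigenvalues of $\eta Z_t$, we obtain
\begin{align*}
   \log W_{t+1}-\log W_t&\succeq\log(I-\eta Z_t)-(\log z)I\\
   &\succeq-\eta Z_t-\eta^2Z_t^2+\Big(\eta\tr(W_tZ_t)-\frac{2\eta S}{T}\Big)I.
\end{align*}
Take the trace against $U_t^*$ and sum over $t$. On each of the at most $S$ intervals where $U_t^*$ is constant, the left-hand side telescopes to at most $\log(1/\alpha)$, because $0\succeq\log W\succeq(\log\alpha)I$ for $W\in\widetilde\Omega_K$. Therefore $S\log(KT/S)\ge\eta\TR(T,S)-\eta^2M_2-2\eta S$.
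\EndProof

\end{document}
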